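\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\title{Short Ising formulations of many NP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lucas's theorem that Karp's 21 NP-complete problems, and the other problems in Lucas's catalog, have Ising formulations with at most cubically many spins. Each solution is written as a word, subject only to conditions on pairs of letters and to linear equations, so one form of Hamiltonian with one penalty constant serves throughout. The tree problems need no roots, depths, flows or transitivity constraints: a forest is a list of edges, each of which brings a new endpoint. For integer data and simple graphs, the number of spins is at most quadratic in the length of the input, and at most $3N^2$ for the problems on graphs with $N\ge3$ vertices.
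\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Adiabatic Optimization and Ising Models}
Devices for adiabatic quantum optimization \cite{farhi} typically search for a ground state of an Ising Hamiltonian
\begin{equation}
H=\text{const}-\sum_{i<j}J_{ij}s_is_j-\sum_i h_is_i,\qquad s_i=\pm1 .
\end{equation}
In terms of the bits $x_i=(1+s_i)/2$, this is an arbitrary polynomial of degree at most two. To give a problem to such a device, one must find a polynomial of this kind, in few variables, whose minima display the solutions.

\subsection{Earlier Formulations}
Lucas \cite{lucas} gave a catalog of such formulations, aimed at Karp's 21 problems \cite{karp} and several of their relatives, with at most cubically many spins. Each Hamiltonian there has its own penalty terms and its own comparison of energy scales. These are delicate: Lodewijks \cite{lodewijks} found and repaired errors in several of them, including three of the tree and feedback problems.

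Much of the catalog can be handled by general methods. Squared penalties and binary slack variables convert any 0--1 linear program \cite{glover}, and many of Karp's problems have small programs \cite{filar}. Dominguez et al.\ \cite{dominguez} state problems with many-valued variables before choosing an encoding by spins. Miri, Emami and Wang \cite{miri}, whose target is quadratic optimization on a simplex, treat twelve of Karp's problems by compatibility graphs and the other nine by a more general compiler. One can also convert a verifying circuit gate by gate \cite{biamonte}.

Each of these methods must still be told how to exclude cycles. A circuit can compute reachability, and a linear program can compare heights by conditional inequalities \cite{mtz}. Lucas assigns depths to both vertices and edges, which is where his cubic bound comes from. Fowler \cite{fowler} (see the account in \cite{pexe}) encodes a spanning tree on $N$ vertices with $\mathrm O(N^2)$ spins. He fixes a root, adds an order bit for each pair of other vertices, and penalizes both intransitive triples and edges which disagree with the order. Closest to our construction is that of Carvalho \cite{carvalho}, who treats variants of the spanning tree problem by recording a sequence of distinct vertices, with a pointer from each later vertex to an earlier position.

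\subsection{The Goal of This Paper}
We prove Lucas's theorem from scratch, in the following form. Numerical data are integers written in binary,\footnote{Rational data can be scaled. Data which enter only the cost, such as edge weights or the numbers to be partitioned, may even be real; this affects neither the correctness of the Hamiltonians nor the number of spins.} and are nonnegative in the knapsack and scheduling problems. Sets and vertices are listed explicitly. A graph $G=(V,E)$ has $N=|V|\ge3$ vertices and no loops or repeated edges; a directed graph may contain both $uv$ and $vu$.

\medskip
\noindent\textbf{Theorem.} \emph{Consider any of Karp's 21 problems, or any other problem in the catalog of \cite{lucas}, with the conventions above. From an instance of length $\ell$ one can compute, in polynomial time, an Ising Hamiltonian on $\mathrm O(\ell^2)$ spins. From any ground state one can read off an optimal solution, or see that there is no solution. For the graph problems, $3N^2$ spins suffice, whatever the weights. For decision problems, one can arrange that the answer is yes exactly when the ground state energy is $\le0$.}
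\medskip

Section \ref{sec:H} constructs the Hamiltonian, and the later sections go through the problems. The label \#$k$ marks the $k$th problem on Karp's list. None of our spin counts is of larger order than the corresponding worst-case count in \cite{lucas}.

\subsection{What Has Become Simpler?}
The main saving is that we build no apparatus for certifying that a chosen edge set is acyclic. We write the edges down one after another, and ask that the second endpoint of each has not been written before. This says only that certain letters differ, just as a traveling salesman may not repeat a city. For a spanning tree, the list carries much the same information as Carvalho's sequence and pointers. However, we never ask that an edge attach to something earlier. The root and the permutation of the vertices then disappear, and the same rule describes \emph{every forest}. Spanning trees, Steiner trees and undirected feedback sets follow by counting edges.

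Once this is done, the entire catalog consists of conditions on two letters and linear equations. Energy scales are compared once, in Section \ref{sec:H}, and no later argument has to consider a state which violates a rule.

The ingredients of Section \ref{sec:H} are standard \cite{lucas,glover,dominguez}, as are the encodings outside Section \ref{sec:tree} and the use of vertex orders for directed feedback sets. We include them so that the proof is complete. In view of \cite{fowler,carvalho}, we also do not claim that a quadratic number of spins for trees is new. What we add is the encoding of forests, and the short proof of the whole theorem that it allows.

\section{One Hamiltonian}\label{sec:H}

\subsection{Words and Rules}
Take finitely many \emph{sites} $i$, each with its own finite alphabet. A \emph{word} puts a letter $\sigma_i$ at each site. It is \emph{legal} if it obeys a given list of rules of two kinds.
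\begin{itemize}
\item A \emph{pair rule} is any condition on the letters at two sites. It amounts to forbidding certain combinations $\sigma_i=a$, $\sigma_j=b$.
\item A \emph{sum rule} is an equation $L=0$, where $L=\sum_i f_i(\sigma_i)$ and the $f_i$ take integer values. (A constant can be absorbed into any $f_i$.)
\end{itemize}
The \emph{cost} $C$ of a word is a sum of terms, each depending on at most two sites. We want a legal word of least cost.

Introduce a bit $x_{i,a}$ for each site $i$ and letter $a$, meaning $\sigma_i=a$. A site with alphabet $\{0,1\}$ needs only one bit $x_i$, with $x_{i,1}=x_i$ and $x_{i,0}=1-x_i$; we call such a site a bit as well. Replace each $f(\sigma_i)$ by $\sum_a f(a)x_{i,a}$, and each $g(\sigma_i,\sigma_j)$ by $\sum_{a,b}g(a,b)x_{i,a}x_{j,b}$. Then every $L$ has degree at most one and $C$ has degree at most two, so
\begin{equation}\label{eq:H}
H=C+AP,\qquad
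P=\sum_i\Big(1-\sum_a x_{i,a}\Big)^2+\sum_{\text{forbidden}}x_{i,a}x_{j,b}+\sum_{\text{sum rules}}L^2
\end{equation}
is an Ising Hamiltonian. Let $A$ be one more than the sum of the absolute values of the coefficients of $C$, including the constant term.

Every term of $P$ is a nonnegative integer, and all of them vanish exactly when the bits spell a legal word. Thus $H=C$ on legal words, and $H\ge C+A$ on all other states. Since each monomial is 0 or 1, any two values of $C$ differ by less than $A$. Therefore, \emph{if a legal word exists, the ground states are exactly the legal words of least cost.} If none exists, we see this from $P>0$ in the ground state.

We also have $C>-A$, so all illegal states have positive energy. Hence the ground state energy is $\le0$ exactly when some legal word has cost $\le0$. To decide whether cost $\le k$ is attainable, use $C-k$ in place of $C$.

The number of spins is the total size of the alphabets, with each bit counted once.

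\subsection{Inequalities}
Suppose we want to impose $L\ge0$, and know that $L\le R$ on the words we wish to allow. Add $r=\lceil\log(R+1)\rceil$ new bits $z_0,\dots,z_{r-1}$ (logarithms are to base 2), and use the sum rule
\begin{equation}
L=z_0+2z_1+\dots+2^{r-1}z_{r-1}.
\end{equation}
The right side is never negative, and it takes every value from 0 to $R$. So an inequality may be used as a rule, at the price of $\lceil\log(R+1)\rceil$ spins.

It remains to name a word, rules and a cost for each problem. Below, $[Q]$ is 1 if $Q$ holds and 0 otherwise, and $*$ is a blank letter. If no cost is mentioned, it is 0.

\section{Partitioning, Covering and Packing Problems}

\subsection{Choosing a Subset}
In the following problems one chooses a subset of some objects. We take a bit $x$ for each object, equal to 1 if it is chosen. Each row of the table is both the definition of the problem and its formulation. The set problems concern subsets $V_i$ of a ground set with elements $\alpha$.

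\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l l p{5.3cm} l}
\hline
Problem & Objects & Rules & Cost\\
\hline
Number partitioning (\#20) & numbers $n_i$ & none & $\big(\sum_i n_i(2x_i-1)\big)^2$\\
Max cut (\#21) & vertices & none & $-\sum_{uv\in E}c_{uv}[x_u\ne x_v]$\\
\hline
Clique (\#3) & vertices & no nonadjacent pair is chosen & $-\sum_v x_v$\\
Independent set & vertices & no adjacent pair is chosen & $-\sum_v x_v$\\
Vertex cover (\#5) & vertices & no edge has both ends unchosen & $\sum_v x_v$\\
Set packing (\#4) & sets & no intersecting pair is chosen & $-\sum_i x_i$\\
\hline
Graph partitioning & vertices & $2\sum_v x_v=N$ & $\pm\sum_{uv\in E}[x_u\ne x_v]$\\
0--1 programming (\#2) & variables & $\mathsf S\mathbf x=\mathbf b$ & $-\mathbf c\cdot\mathbf x$\\
Karp's knapsack (\#18) & numbers $n_i$ & $\sum_i n_ix_i=b$ & 0\\
Exact cover (\#14) & sets & $\sum_{i:\alpha\in V_i}x_i=1$ for each $\alpha$ & $\sum_i x_i$\\
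Karp's hitting set (\#15) & elements & $\sum_{\alpha\in V_i}x_\alpha=1$ for each $i$ & 0\\
3D matching (\#17) & triples $t$ & $\sum_{t:t_k=\alpha}x_t=1$ for each $\alpha$, $k\le3$ & 0\\
\hline
\end{tabular}
\end{center}

The second block uses pair rules, and the third uses sum rules. To ask for a clique of a given size $k$, add the rule $\sum_v x_v=k$. Each problem takes one spin per object.

\subsection{Satisfiability}
Given $m$ clauses, we want a truth assignment which violates as few as possible; satisfiability (\#1, \#11) asks whether this number is 0. As in Karp's reduction to cliques \cite{karp}, each clause is a site. Its alphabet consists of its literals and $*$. No two letters may be complementary literals, and the cost is the number of blanks.

The literals in a legal word can all be made true at once, and then only blank clauses can be violated. Conversely, given an assignment, write a true literal at each satisfied clause and $*$ at the others. So the two minima agree. We use one spin per clause and one per occurrence of a literal, which is at most $4m$ for 3SAT.

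\section{Problems with Inequalities}

\subsection{Set Cover}
We want as few as possible of the sets $V_1,\dots,V_N$ to cover a ground set of $n$ elements (\#6). Take a bit for each set, the rule $\sum_{i:\alpha\in V_i}x_i-1\ge0$ for each element $\alpha$, and the cost $\sum_i x_i$. If no element lies in more than $M$ sets, this takes $N+n\lceil\log(M+1)\rceil$ spins. Exchanging sets and elements gives the version of hitting set in which each set must be hit at least once.

\subsection{Knapsack}
From $N$ objects with weights $w_i$ and values $c_i$, we want the most valuable subset of weight at most $W$. Take a bit for each object, the rule $W-\sum_i w_ix_i\ge0$, and the cost $-\sum_i c_ix_i$. This takes $N+\lceil\log(W+1)\rceil$ spins.

\subsection{Minimal Maximal Matching}
We want a smallest matching to which no edge can be added. Take a bit for each edge, forbid two chosen edges to meet, and use the cost $\sum_e x_e$. With $d_v=\sum_{e\ni v}x_e$, maximality says that $d_u+d_v-1\ge0$ for every edge $uv$. On a matching the left side is at most 1, so $2|E|$ spins suffice.

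\section{Coloring Problems}

\subsection{Graph Coloring and Clique Cover}
Can $V$ be divided into at most $n$ independent sets (\#12), or into at most $n$ cliques (\#13)? We may assume $n\le N$. Each vertex is a site with alphabet $\{1,\dots,n\}$. In the first problem adjacent vertices must have different letters, and in the second nonadjacent vertices must. Each takes $nN$ spins.

\subsection{Scheduling on Several Machines}
Here $N$ jobs of lengths $t_i$, with total length $T$, are to be shared among $m$ machines so that the largest load is as small as possible. (This is the problem called job sequencing in \cite{lucas}.) We may assume $m\le N$. Each job is a site whose letter is a machine, so machine $\alpha$ has load $M_\alpha=\sum_i t_i[\sigma_i=\alpha]$. Impose $M_1-M_\alpha\ge0$ for $\alpha>1$, and use the cost $M_1$. Every schedule becomes legal after renumbering the machines, and its cost is then its largest load. This takes $mN+(m-1)\lceil\log(T+1)\rceil$ spins.

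\section{Ordering Problems}
An \emph{ordering} of $N$ objects is a word $v_1\cdots v_N$ whose letters are these objects, subject to the pair rules $v_i\ne v_j$. It takes $N^2$ spins. This representation goes back at least to Hopfield and Tank \cite{hopfield}.

\subsection{Hamiltonian Cycles and the Traveling Salesman}
A Hamiltonian cycle in a directed or undirected graph (\#9, \#10) is an ordering of $V$ with $v_iv_{i+1}\in E$ for all $i$, where $v_{N+1}=v_1$. These are pair rules. The traveling salesman has in addition the cost $\sum_i c_{v_iv_{i+1}}$; here and below, edge weights $c$ are extended by zero to pairs of letters which are not edges. For paths, omit $i=N$. There are $N^2$ spins.

\subsection{Graph Isomorphism}
Let $G_1$ and $G_2$ both have vertex set $\{1,\dots,N\}$. An isomorphism is an ordering such that $v_iv_j$ is an edge of $G_2$ exactly when $ij$ is an edge of $G_1$. These too are pair rules, and there are $N^2$ spins.

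\subsection{Job Sequencing with Deadlines}
In Karp's sequencing problem (\#19), one machine runs $N$ jobs of total length $T$. Job $v$ has length $t_v$, and incurs a penalty $p_v$ if it ends after its deadline $d_v$. To minimize the total penalty, take an ordering of the jobs and bits $y_1,\dots,y_N$, with rules and cost
\begin{equation}
d_{v_i}+Ty_i-\sum_{j\le i}t_{v_j}\ge0\quad(1\le i\le N),\qquad C=\sum_i y_i\,p_{v_i}.
\end{equation}
The value $y_i=1$ is always allowed, and $y_i=0$ is allowed exactly when the $i$th job is on time. So the least cost for a given ordering is its total penalty. This takes $N^2+N+N\lceil\log(T+\max_v d_v+1)\rceil$ spins.

\section{Tree Problems}\label{sec:tree}
The three undirected problems in this section rest on one elementary fact.

\medskip
\noindent\textbf{Lemma.} \emph{A set of edges is a forest if and only if it can be listed as $u_1v_1,\dots,u_kv_k$ in such a way that no $v_j$ occurs in an earlier edge.}
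\medskip

Indeed, if such a list contained a cycle, both ends of the last listed edge of the cycle would occur earlier. Conversely, a nonempty forest has a leaf $v$, on an edge $uv$. List the other edges by induction, and put $uv$ last. This proves the lemma. Note also that such a list cannot repeat an edge.

\subsection{Spanning Trees of Bounded Degree}
We want a spanning tree of least weight with all degrees at most $\Delta$, where we may assume $\Delta<N$. Take $N-1$ \emph{rows} $(u_j,v_j)$, each consisting of two sites with alphabet $V$, and impose the pair rules
\begin{enumerate}
\item[(i)] each row is an edge of $G$, written in either direction;
\item[(ii)] a vertex written as $v_j$ differs from $u_i$ and from $v_i$ for all $i<j$.
\end{enumerate}
By the lemma, these words describe exactly the forests with $N-1$ edges, which are the spanning trees. The degree bounds and the cost are
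\begin{equation}\label{eq:tree}
\Delta-\sum_j\big([u_j=w]+[v_j=w]\big)\ge0\quad(w\in V),\qquad C=\sum_j c_{u_jv_j}.
\end{equation}
This takes $2N(N-1)+N\lceil\log(\Delta+1)\rceil\le3N^2$ spins.

If $a_{j,w}$ and $b_{j,w}$ are the bits meaning $u_j=w$ and $v_j=w$, then rule (ii) contributes to Eq.~(\ref{eq:H}) the single sum
\begin{equation}\label{eq:acyclic}
\sum_{w\in V}\sum_{i<j}(a_{i,w}+b_{i,w})\,b_{j,w}.
\end{equation}
No other term is concerned with cycles, here or in the next two problems.

\subsection{Steiner Trees}
We now want a tree of least weight in $G$ which contains a given set $U\subseteq V$ (\#16). Keep the rows and rule (ii), add $*$ to the alphabets, and let rule (i) also allow the blank row $(*,*)$. Add a bit $y_w$ for each vertex, marking a set $X\subseteq V$, with the pair rules
\begin{enumerate}
\item[(iii)] no site of a row holds a vertex $w$ with $y_w=0$.
\end{enumerate}
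Let $F$ be the set of listed edges. A forest in $G$ has at most $N-1$ edges, so by the lemma the pairs $(X,F)$ allowed by (i)--(iii) are exactly the subgraphs of $G$ which are forests. Moreover,
\begin{equation}
|X|=\sum_w y_w,\qquad |F|=\sum_j[v_j\ne *].
\end{equation}
Such a forest has $|X|-|F|$ components. Hence the sum rules $|X|-|F|=1$ and $\sum_{w\in U}y_w=|U|$ select the trees containing $U$. The cost is that of Eq.~(\ref{eq:tree}). This takes $2(N-1)(N+1)+N\le3N^2$ spins.

\subsection{Undirected Feedback Vertex Set}
We want to delete as few vertices as possible so that no cycle remains. Use the same words $(X,F)$ with only rules (i)--(iii), and the cost
\begin{equation}
C=N-|X|+(N+1)\Big(\sum_{uv\in E}y_uy_v-|F|\Big).
\end{equation}
The last factor counts the edges of $G$ inside $X$ which are not listed. If there is such an edge, the cost exceeds $N$, which is the cost of $X=F=\emptyset$. So in a cheapest word $X$ induces the forest $F$, and the cost is the size of the feedback set $V\setminus X$. Every feedback set is obtained at a cost equal to its size, by listing the forest it leaves. Again there are $2(N-1)(N+1)+N$ spins.

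\subsection{Directed Feedback Sets}
A directed graph is acyclic if and only if its vertices can be listed with no edge pointing backward. Indeed, the edge of a cycle leaving its last listed vertex points backward. Conversely, in an acyclic graph the end of a longest path has no outgoing edge; put it last and use induction.

To destroy all directed cycles by deleting the fewest vertices (\#7), take a word $v_1\cdots v_N$ over $V\cup\{*\}$. Forbid repeated vertices, and forbid $v_jv_i\in E$ for $i<j$. The vertex sets which can be written are exactly those inducing acyclic graphs. The cost is the number of blanks, which is the number of omitted vertices. This takes $N(N+1)$ spins.

To delete the fewest edges instead (\#8), take an ordering of $V$ with cost $\sum_{i<j}[v_jv_i\in E]$. The backward edges of any ordering form a feedback set, and every feedback set contains the backward edges of some ordering. So a cheapest ordering gives a smallest feedback set. This takes $N^2$ spins.

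\section{Conclusions}
We have now met each of Karp's 21 problems and each further problem in the catalog of \cite{lucas}. In every case the alphabets, rules and cost can be written out in polynomial time. Every spin count is $\mathrm O(\ell^2)$, and those for graph problems are at most $3N^2$. Together with Section \ref{sec:H}, this proves the theorem.

Four of Lucas's formulations need cubically many spins on dense graphs. Three of them are handled here by the same term, Eq.~(\ref{eq:acyclic}), and the fourth, the feedback edge set, needs only an ordering.

We have not tuned these Hamiltonians for hardware. The constant $A$ is a crude uniform choice, and smaller penalties suffice for particular problems \cite{lucas,lodewijks}. The coupling graphs can be highly connected, and one forest usually has many listings, so ground states are often degenerate. We make no claim about spectral gaps or about the running time of an adiabatic algorithm.

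\end{document}
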